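# WHICH WAVELET BASES CAN BE ADAPTED TO A BOUNDED DOMAIN?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The familiar orthonormal wavelets on the line can be altered near the ends of an interval to give an orthonormal basis there. We show that in dimension $d\ge2$ the corresponding step can be impossible, and determine exactly when. Consider a dyadic orthonormal wavelet basis of $L_2(\mathbb R^d)$ whose generators are continuously differentiable and decay rapidly, together with their derivatives. We attach an integer to it. The basis can be adapted to a bounded Lipschitz domain, by rapidly decaying functions that rapidly approach the original wavelets away from the boundary, if and only if this integer is zero. Every integer occurs in every dimension $d\ge2$, for complex Schwartz wavelets. For compactly supported wavelets, separable or not, the integer is always zero and the interior wavelets can be left unchanged.

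*Keywords:* Besov space; boundary wavelets; Chern number; Gaussian white noise model; Lipschitz domain; multiresolution analysis; vanishing moments; winding number

2020 Mathematics Subject Classification: Primary 42C40; Secondary 19L64; 46E35; 62G08

## 1. Introduction

Suppose that a function $f$ on a bounded region $\Omega\subset\mathbb R^d$ is observed in Gaussian white noise of intensity $\varepsilon$. A real orthonormal basis of $L_2(\Omega)$ converts the observation into a sequence

$$y_\lambda=\theta_\lambda+\varepsilon z_\lambda \tag{1}$$

with independent standard normal errors. Wavelet shrinkage rests on (1) and on the description of smoothness by the sizes of the $\theta_\lambda$. Wavelets are designed on the whole of $\mathbb R^d$, however, so they must first be adapted to $\Omega$.

For an interval this was done by Meyer [13] and by Cohen, Daubechies and Vial [6]. Johnstone and Silverman [11] needed coiflets in the interior, to control sampling error. They showed that the construction does not depend on the special form of the Daubechies filters: the missing boundary wavelets exist by a count of dimensions. Their argument suggests that one may choose the interior wavelets first, for whatever properties one wants, and attend to the boundary afterwards.

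Is this true in several dimensions? It is not. Take a smooth tensor product coiflet basis in three dimensions, and mix two of its seven generators by the unitary filter

$$u(\xi)=\frac1{|v|}\begin{pmatrix}v_0+\mathrm iv_3&v_2+\mathrm iv_1\\-v_2+\mathrm iv_1&v_0-\mathrm iv_3\end{pmatrix},\qquad v=\Big(\sum_{i=1}^3\cos\xi_i-2,\ \sin\xi_1,\ \sin\xi_2,\ \sin\xi_3\Big). \tag{2}$$

The result is a complex orthonormal wavelet basis with exponential decay. Its smoothness, vanishing moments and multiresolution spaces are those of the coiflets. Yet it has no rapidly decaying adaptation to the cube, the ball or any other bounded Lipschitz domain.

We show that, for differentiable and rapidly decaying dyadic wavelets, a single integer accounts for all such failures. It is a Chern number when $d$ is even and a winding number when $d$ is odd. When it vanishes we construct an adapted basis on every bounded Lipschitz domain.

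Earlier orthonormal bases on general domains, such as those of Jaffard and Meyer [9] and Triebel [20], start from particular spline or tensor product systems. Cohen, Dahmen and DeVore [5] obtain polynomial reproduction up to the boundary in a biorthogonal setting. The vector bundle associated with a wavelet basis goes back to Lemarié-Rieusset [12] and Auscher [1], and Packer and Rieffel [15] showed that it can be nontrivial in the plane.

Our result is an analogue of the bulk–boundary correspondence of solid state physics [16], where Chern numbers also obstruct localized orthonormal bases (see [4] for a recent treatment). We borrow several tools from that subject and credit them where they are used. Two matters are particular to wavelets. In odd dimensions our contradiction arises only by accumulation over many resolution levels. In the converse direction, the spaces at all levels must be made nested, smooth and exact on polynomials at the same time.

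Section 2 states the results and Section 3 defines the integer. Section 4 collects some operator estimates. Necessity is proved in Section 5 and sufficiency in Section 6. Section 7 treats compactly supported wavelets, and Section 8 returns to model (1).

## 2. Adapting orthobases to a domain

Fix integers $d\ge2$ and $r\ge1$. Given complex-valued functions $\psi^1,\dots,\psi^L$, put

$$\psi_\lambda(x)=2^{jd/2}\psi^e(2^jx-k),\qquad x_\lambda=2^{-j}k,\qquad \lambda=(j,k,e)\in\mathbb Z\times\mathbb Z^d\times\{1,\dots,L\}.$$

We call $\Psi=\{\psi_\lambda\}$ a *wavelet basis of order $r$* if the following hold.

(i) It is an orthonormal basis of $L_2(\mathbb R^d)$.

(ii) Each $\psi^e$ is in $C^r$, and its derivatives of orders $0,\dots,r$ decay faster than any power.

(iii) Each $\psi^e$ is orthogonal to the polynomials of degree less than $r$.

No scaling function is assumed to exist.

Let $\Omega$ be a bounded Lipschitz domain and let $\rho(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$. Functions on $\Omega$ are extended by zero unless another extension is specified. A bound containing $c_M$ is asserted for every $M$, and constants never depend on levels or positions.

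**Definition.** An *adaptation* of $\Psi$ to $\Omega$ is an orthonormal basis $\{\psi^\Omega_\lambda:\lambda\in\Lambda_j,\ j\ge0\}$ of $L_2(\Omega)$, with centres $x_\lambda\in\overline\Omega$, having two properties.

(A1) At most $c$ indices in $\Lambda_j$ have their centre in any cube of side $2^{-j}$, and

$$|\psi^\Omega_\lambda(x)|\le c_M2^{jd/2}(1+2^j|x-x_\lambda|)^{-M},\qquad\lambda\in\Lambda_j.$$

(A2) For some $D>0$, the indices in $\Lambda_j$ with $\rho(x_\lambda)>D2^{-j}$ are exactly the triples $(j,k,e)$ with $\rho(2^{-j}k)>D2^{-j}$, with their usual centres. For these *interior* indices,

$$\|\psi^\Omega_\lambda-\psi_\lambda\|_2\le c_M(2^j\rho(x_\lambda))^{-M}.$$

For $0<s<r$, we call the adaptation *$s$-regular* if two further conditions hold. First, the $\psi^\Omega_\lambda$ with $j\ge1$ are orthogonal on $\Omega$ to the polynomials of degree less than $r$. Second, the $\psi_\lambda^\Omega$ have extensions to $\mathbb R^d$ such that, for each $M$, the functions

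$$u\mapsto(1+|u|^2)^M2^{-jd/2}\psi^\Omega_\lambda(x_\lambda+2^{-j}u)$$

form a bounded set in the Hölder space $C^s(\mathbb R^d)$.

Section 3 attaches to $\Psi$ an integer $\nu(\Psi)$, its *index*.

**Theorem 1.** *For a wavelet basis $\Psi$ of order $r\ge1$ in dimension $d\ge2$, the following are equivalent:*

(a) *$\nu(\Psi)=0$;*

(b) *$\Psi$ has an adaptation to some bounded Lipschitz domain;*

(c) *for every bounded Lipschitz domain and every $s\in(0,r)$, $\Psi$ has an $s$-regular adaptation.*

**Theorem 2.** *For each $d\ge2$, every integer is the index of a wavelet basis generated by finitely many complex Schwartz functions. If $d\equiv2$ or $3\pmod4$, every real wavelet basis of order $r\ge1$ has index zero.*

**Theorem 3.** *A compactly supported wavelet basis of order $r\ge1$ has index zero. The adaptation in* (c) *can then be chosen with $\psi^\Omega_\lambda=\psi_\lambda$ for all interior indices, and it can be chosen real if $\Psi$ is real.*

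**Remark 1.** Statement (b) asks for no smoothness, no vanishing moments and no boundary scaling functions. A nonzero index rules out even these rough adaptations.

**Remark 2.** Our boundary wavelets decay rapidly, but we do not claim that they have small supports, as those of [6] and [11] do. Outside Theorem 3 they may be complex even when $\Psi$ is real.

## 3. The index

Let $Q_j$ be the orthogonal projection onto the closed span $W_j$ of the wavelets of level $j$. Let $P_j=\sum_{i<j}Q_i$, with range $V_j$.

**Lemma 1.** *The operator $P_j$ reproduces polynomials of degree less than $r$, and its kernel satisfies*

$$|\partial_x^\beta P_j(x,y)|\le c_M2^{j(d+|\beta|)}(1+2^j|x-y|)^{-M},\qquad|\beta|\le r. \tag{3}$$

*Proof.* The kernel of $Q_j$ satisfies (3). Summing over $i<j$ gives (3) for $P_j$ when $|x-y|\le2^{-j}$. Off the diagonal, $\sum_{i\in\mathbb Z}Q_i(x,y)$ converges locally uniformly. It vanishes there, because $\sum Q_i=I$. Hence $P_j(x,y)=-\sum_{i\ge j}Q_i(x,y)$, which gives the remaining case.

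For $f\in C_c^\infty$ and $i\ge0$, the vanishing mean of the wavelets gives $|Q_if(x)|\le c_M2^{-i}(1+|x|)^{-M}$. So $f-P_0f=\sum_{i\ge0}Q_if$ has vanishing moments of degree less than $r$. Duality and dilation give the first assertion. ∎

### 3.1. Periodic operators

An operator has *period* $a$ if it commutes with translations by $a\mathbb Z^d$. The transform

$$f\mapsto\sum_{k\in\mathbb Z^d}f(u+ak)\mathrm e^{-\mathrm ik\cdot\xi},\qquad u\in[0,a)^d,\quad\xi\in\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d, \tag{4}$$

turns it into multiplication by an operator-valued function of $\xi$, its *symbol*. Rapid decay of the kernel makes the symbol smooth. The same applies to operators between sequence spaces whose index sets consist of finitely many orbits of $a\mathbb Z^d$. Their symbols are matrices.

For a nonempty set $\sigma\subset\{1,\dots,d\}$, let $\mathbb T^\sigma$ be the corresponding coordinate subtorus. For a smooth family $P(\xi)$ of projections of finite rank, and a smooth invertible matrix function $U(\xi)$, define

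$$\begin{aligned}\operatorname{ch}_\sigma(P)&=\frac1{m!}\Big(\frac{\mathrm i}{2\pi}\Big)^m\int_{\mathbb T^\sigma}\operatorname{tr}P(\mathrm dP)^{2m},&|\sigma|&=2m,\\ \operatorname{ch}_\sigma(U)&=\frac{(m-1)!}{(2m-1)!\,(2\pi\mathrm i)^m}\int_{\mathbb T^\sigma}\operatorname{tr}(U^{-1}\mathrm dU)^{2m-1},&|\sigma|&=2m-1.\end{aligned} \tag{5}$$

Write $\operatorname{ch}_*$ when $|\sigma|=d$. We use the following standard facts [8], [16]. They express the isomorphism of $K^*(\mathbb T^d)$ with $H^*(\mathbb T^d;\mathbb Z)$, the stability theorems for bundles, and the form of the Bott generators on spheres.

(T1) The numbers (5) are integers, are invariant under homotopy and bundle isomorphism, and add under direct sums. Also $\operatorname{ch}_\sigma(UU')=\operatorname{ch}_\sigma(U)+\operatorname{ch}_\sigma(U')$.

(T2) A bundle of rank at least $d$ has a smooth frame if and only if all its $\operatorname{ch}_\sigma$ vanish. For $n\ge d$, a map $\mathbb T^d\to U(n)$ is homotopic to a constant if and only if all its $\operatorname{ch}_\sigma$ vanish, and every family of integers $(\operatorname{ch}_\sigma)_{|\sigma|\text{ odd}}$ is attained by such a map.

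(T3) Any integer value of $\operatorname{ch}_*$, with all other $\operatorname{ch}_\sigma$ zero, is attained by smooth matrices of size $2^{\lfloor d/2\rfloor}$. These are orthogonal projections if $d$ is even and unitaries if $d$ is odd.

Changing the representatives of the orbits multiplies rows or columns of a matrix symbol by factors $\mathrm e^{\mathrm ik\cdot\xi}$. This affects $\operatorname{ch}_\sigma$ only for $|\sigma|=1$. We also need the rule

$$\text{replacing the period }a\text{ by }qa\text{ multiplies }\operatorname{ch}_\sigma\text{ by }q^{d-|\sigma|}. \tag{6}$$

Indeed, the new symbol evaluated at $q\xi$ is smoothly conjugate to the direct sum of the old symbols at the $q^d$ points $\xi+2\pi k/q$, while composition with $\xi\mapsto q\xi$ multiplies $\operatorname{ch}_\sigma$ by $q^{|\sigma|}$.

### 3.2. Definition of the index

Take an integer period $a$. By (3), the symbol of $P_0$ is a smooth family of Hilbert–Schmidt projections. It therefore defines a vector bundle of finite rank $N$, and $N\ge d$ when $a$ is large.

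A smooth frame of this bundle corresponds to functions $\phi^1,\dots,\phi^N$ whose $a\mathbb Z^d$-translates form a Riesz basis of $V_0$. We call these *generators*. They and their duals satisfy (ii), by (3). Write $\Phi_j$ for the synthesis operator of the dilated Riesz basis of $V_j$, and $\Psi_j$ for that of the wavelets of level $j$. The *filter matrix*

$$U=\Phi_1^{-1}[\Phi_0,\Psi_0]$$

has period $a$ and a smooth invertible symbol. Define

$$\nu(\Psi)=\begin{cases}\operatorname{ch}_*(P_0),&d\text{ even},\\ \operatorname{ch}_*(U),&d\text{ odd}.\end{cases}$$

**Proposition 1.** *The index is well defined. If it vanishes, then for some period there are generators such that*

$$\operatorname{ch}_\sigma(U)=0\qquad\text{for all odd }|\sigma|\ge3. \tag{7}$$

*Proof. Step 1.* The invariants of $P_1$ at period $a/2$ are those of $P_0$ at period $a$. Moreover $P_1=P_0+Q_0$, and the wavelets give a frame for $Q_0$. By (6),

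$$(2^{d-|\sigma|}-1)\operatorname{ch}_\sigma(P_0)=0.$$

So only $\operatorname{ch}_*(P_0)$ can be nonzero. By (T2), generators exist if $d$ is odd, and also if $d$ is even and $\nu=0$.

*Step 2.* Pass to the period $qa$, and replace $\Phi_0$ by $\Phi_0u$, where $u$ has this period and a smooth invertible symbol. Then $U$ becomes $u_1^{-1}U(u\oplus I)$, where $u_1$ is the dilate of $u$. By (T1) and (6), for $|\sigma|\ge3$ the new invariants are

$$q^{d-|\sigma|}\operatorname{ch}_\sigma(U)-(2^{d-|\sigma|}-1)\operatorname{ch}_\sigma(u). \tag{8}$$

Any two systems of generators are related in this way at a common period. So $\operatorname{ch}_*(U)$ is independent of all choices, as is $\operatorname{ch}_*(P_0)$ by (6). Finally, take $q=\prod_{i=1}^d(2^i-1)$. By (T2) we can choose $u$ so that (8) vanishes whenever $3\le|\sigma|<d$. ∎

*Proof of Theorem 2.* Start with the tensor product Meyer basis. It has $2^d-1\ge2^{\lfloor d/2\rfloor}$ generating wavelets. Denote its spaces by $V_j^0$ and $W_j^0$.

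If $d$ is odd, replace $\Psi_0$ by $\Psi_0u$, with $u$ as in (T3), padded by an identity matrix. This gives a Schwartz wavelet basis and adds $\operatorname{ch}_*(u)$ to the index.

If $d$ is even, (T3) gives a $\mathbb Z^d$-invariant subspace $G_0\subset W_0^0$ with $\operatorname{ch}_*=\nu$ and all other invariants zero. Let $G_j$ be its dilates and put $V_j=V_j^0\oplus G_j$. Then $V_j^0\subset V_j\subset V_{j+1}^0$. So the $V_j$ increase, with trivial intersection and dense union. By (6), all invariants of

$$V_1\ominus V_0=(W_0^0\ominus G_0)\oplus G_1$$

vanish at period 1. By (T2) this bundle has a smooth orthonormal frame. The corresponding Schwartz functions generate a wavelet basis of index $\nu$.

Complex conjugation of $\Psi$ and of the generators conjugates the symbols and replaces $\xi$ by $-\xi$. By (5) it multiplies $\nu$ by $(-1)^{d+\lceil d/2\rceil}$. This sign is $-1$ for $d\equiv2,3\pmod4$. ∎

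In example (2), the map $v/|v|$ takes the value $(1,0,0,0)$ only at $\xi=0$, where it is regular. It therefore has degree $\pm1$, and $\operatorname{ch}_*(u)=\pm1$. The coiflet basis has index zero by Theorem 3, so the mixed basis has index $\pm1$.

## 4. Local operators

We consider families of operators indexed by the level $j$, with a scale $h$ proportional to $2^{-j}$. They act between $L_2(\mathbb R^d)$ and sequence spaces whose indices have positions in $\mathbb R^d$. Operators defined on a subset are extended by zero.

Let $\chi_k$ denote restriction to the cube $h(k+[0,1)^d)$, and put $\rho_k=\rho(hk)/h$. Call a family $T$ *local* if

$$\|\chi_kT\chi_{k'}\|\le c_M(1+|k-k'|)^{-M}.$$

Call it *peripheral* if this bound holds with an additional factor $(1+\rho_k)^{-M}$. For local families, write $T\equiv T'$ if $T-T'$ is peripheral. This says that $T$ and $T'$ agree deep inside $\Omega$.

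Schur's test and the inequality $1+\rho_k\le(1+\rho_{k'})(1+|k-k'|)$ give the following properties. Local families are uniformly bounded. Sums, products, adjoints and the maps $T\mapsto h^{-1}[x_i,T]$ preserve both locality and the relation $\equiv$. A local family is peripheral if and only if its restriction to $\{\rho\ge th\}$ has norm at most $c_Mt^{-M}$. Multiplying $h$ by a constant changes neither notion.

**Lemma 2.** *If $T\equiv T'$ are local and self-adjoint and $f\in C^\infty(\mathbb R)$, then $f(T)$ and $f(T')$ are local and $f(T)\equiv f(T')$. Inversion also preserves locality and $\equiv$, provided the inverses are uniformly bounded.*

*Proof.* Locality is equivalent to uniform boundedness of all iterated commutators with the operators $\sum_kk_i\chi_k$. By Duhamel's formula, $\mathrm e^{\mathrm itT}$ is thus local, with constants of polynomial growth in $t$. It follows that

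$$\mathrm e^{\mathrm itT}-\mathrm e^{\mathrm itT'}=\mathrm i\int_0^t\mathrm e^{\mathrm iuT}(T-T')\mathrm e^{\mathrm i(t-u)T'}\,\mathrm du$$

is peripheral, again with constants of polynomial growth. We may assume that $f$ has compact support, and integrate against its Fourier transform. For inverses use $T^{-1}=(T^*T)^{-1}T^*$. ∎

**Lemma 3.** *Let $P\equiv P'$ be projections whose kernels are bounded by $c_Mh^{-d}(1+|x-y|/h)^{-M}$. Let $T=PTP$ and $T'=P'T'P'$ be local, with $T\equiv T'$. Then, in trace norm,*

$$\|\chi_kT\chi_k\|_1\le c,\qquad\|\chi_k(T-T')\chi_k\|_1\le c_M(1+\rho_k)^{-M}.$$

*Proof.* The blocks of $P$ and $P'$ decay rapidly in Hilbert–Schmidt norm. A product of local families containing two such factors therefore has blocks that decay rapidly in trace norm. This gives the first bound. For the second, write

$$T-T'=(P-P')PTP+P'(T-T')P+P'T'P'(P-P').$$

Each term has two such factors and one peripheral factor. ∎

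## 5. The obstruction

**Proposition 2.** *If $\Psi$ has an adaptation to a bounded Lipschitz domain $\Omega$, then $\nu(\Psi)=0$.*

The proof uses traces of products of compressed coordinate operators. In physics such traces give the local Chern marker [3] and the Chern–Simons coupling of a finite crystal [14].

*Proof. Step 1.* Let $h=2^{-j}$. For $1\le i\le d$ put

$$X_{j,i}=P_jx_iP_j,\qquad Y_{j,i}=\sum_{\lambda\text{ of level }j}x_{\lambda,i}\langle\,\cdot\,,\psi_\lambda\rangle\psi_\lambda.$$

These act on rapidly decaying functions. Define $Q_j^\Omega$, $P_j^\Omega$, $X^\Omega_{j,i}$ and $Y^\Omega_{j,i}$ in the same way from the adaptation. These operators have finite rank.

By (A1) and (A2), the families $Q_j^\Omega$ and $h^{-1}(x_iQ^\Omega_j-Y^\Omega_{j,i})$ are local and congruent to their counterparts on $\mathbb R^d$. The proof of Lemma 1 gives (3), with $\beta=0$, for $P_j^\Omega$ almost everywhere. On functions supported in $\{\rho\ge th\}$ we have

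$$P_j^\Omega-P_j=\sum_{i\ge j}(Q_i-Q_i^\Omega),$$

and the norm of this sum there is at most $c_M\sum_{i\ge j}(2^{i-j}t)^{-M}$. Hence $P_j^\Omega\equiv P_j$.

Suppose now that $T^\Omega\equiv T$ are as in Lemma 3, that $T^\Omega$ acts in $L_2(\Omega)$, and that $T$ is the dilate of one operator of period 1. Then $\gamma(T)=\operatorname{tr}\chi_kT\chi_k$ is independent of $j$ and $k$. Since $\Omega$ is Lipschitz, at most $c(1+t)h^{1-d}$ of the cubes meeting $\Omega$ have $\rho_k\le t$. Summing over the cubes that meet $\Omega$, Lemma 3 gives

$$\sum_k|\operatorname{tr}\chi_kT^\Omega\chi_k-\gamma(T)|=O(h^{1-d}),\qquad h^d\operatorname{tr}T^\Omega=|\Omega|\gamma(T)+O(h). \tag{9}$$

*Step 2.* Introduce anticommuting symbols $\eta_1,\dots,\eta_d$, and write a $d$-tuple of operators as $Z=\sum Z_i\eta_i$. Powers of $Z$ are then antisymmetrized products. Traces are taken coefficientwise, and multiples of $\eta_1\cdots\eta_d$ are identified with their coefficients. For tuples of finite rank, cyclicity of the trace gives

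$$\operatorname{tr}Z^{2m}=0,\qquad\frac{\mathrm d}{\mathrm dt}\operatorname{tr}Z_t^{2m+1}=(2m+1)\operatorname{tr}\dot Z_tZ_t^{2m}\qquad(m\ge1). \tag{10}$$

Since the coordinates commute, $x^2=0$. Hence

$$X_j^2=-P_jx(I-P_j)xP_j=[x,P_j](I-P_j)[x,P_j],$$

and similarly on $\Omega$. Take $m=\lfloor d/2\rfloor$. Then $F_j=h^{-2m}X_j^{2m}$ and its counterpart $F_j^\Omega$ are local and congruent. By (10), $\operatorname{tr}F_j^\Omega=0$. So (9) gives

$$\gamma(F)=0,\qquad\sum_k|\operatorname{tr}\chi_kF_j^\Omega\chi_k|=O(h^{1-d}). \tag{11}$$

Under (4), multiplication by $x_i$ becomes $u_i+\mathrm ia\,\partial/\partial\xi_i$. On identifying $\eta_i$ with $\mathrm d\xi_i$, we see that $X_0$ is $\mathrm ia$ times a connection on the bundle of $V_0$, and that $X_0^2$ is a multiple of its curvature. If $d$ is even, the Chern–Weil formula shows that $\gamma(F)$ is a nonzero constant times $\operatorname{ch}_*(P_0)$. So $\nu=0$.

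*Step 3.* From now on $d=2m+1$. We claim that the numbers

$$B_j=\operatorname{tr}(X_j^\Omega)^d=h^{d-1}\operatorname{tr}xF_j^\Omega$$

are bounded. On the $k$th cube write $x=hk+(x-hk)$. The first parts contribute $O(h^{1-d})$ to $\operatorname{tr}xF_j^\Omega$, by (11) and the boundedness of $\Omega$. The second parts contribute $O(h)$ on each of $O(h^{-d})$ cubes, by Lemma 3. Thus $B_j=O(1)$.

*Step 4.* We next find the increments of $B_j$. For tuples $Z_0$ and $Z_1$, put $Z_t=(1-t)Z_0+tZ_1$ and

$$C(Z_0,Z_1)=d\int_0^1(Z_1-Z_0)Z_t^{2m}\,\mathrm dt.$$

The tuples $X_j^\Omega$ and $Y_j^\Omega$ act in orthogonal subspaces, and $(Y_j^\Omega)^2=0$. By (10),

$$B_{j+1}-B_j=\operatorname{tr}C(X_j^\Omega+Y_j^\Omega,X_{j+1}^\Omega).$$

On $\mathbb R^d$, take $Z_0=X_j+Y_j$ and $Z_1=X_{j+1}$. Their difference is

$$\Delta=[x,P_j]P_j-[x,P_{j+1}]P_{j+1}+(xQ_j-Y_j),$$

so $h^{-1}\Delta$ is local. Since $\Delta=P_{j+1}\Delta P_{j+1}$,

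$$Z_t^2=X_{j+1}^2-(1-t)P_{j+1}(x\Delta+\Delta x)P_{j+1}+(1-t)^2\Delta^2.$$

Here $x\Delta+\Delta x=\sum_{i,l}[x_i,\Delta_l]\eta_i\eta_l$, so $h^{-2}Z_t^2$ is local. Hence $h^{-d}C(Z_0,Z_1)$ is local. The same formulas hold on $\Omega$ and give a congruent family. By (9),

$$B_{j+1}-B_j=|\Omega|\,\tau(X_0+Y_0,X_1)+O(2^{-j}),$$

where $\tau(Z_0,Z_1)$ denotes the trace per unit volume of $C(Z_0,Z_1)$. Since $B_j$ is bounded,

$$\tau(X_0+Y_0,X_1)=0. \tag{12}$$

*Step 5.* It remains to identify this number. If $Z_t=\mathrm ia\nabla_t$ for connections $\nabla_t$ on one bundle, then

$$\tau(Z_0,Z_1)=d\Big(\frac{\mathrm i}{2\pi}\Big)^d\int_0^1\!\int_{\mathbb T^d}\operatorname{tr}(\nabla_1-\nabla_0)\nabla_t^{2m}\,\mathrm dt. \tag{13}$$

This is the relative Chern–Simons integral. It satisfies $\tau(Z_0,Z_2)=\tau(Z_0,Z_1)+\tau(Z_1,Z_2)$. To see this, apply Stokes' theorem on the product of $\mathbb T^d$ and a triangle, using the closed form $\operatorname{tr}\nabla^{2m+2}$ of the affine family of connections. Also, $\tau$ is invariant under dilation, since $C$ is homogeneous of degree $d$ and the trace is taken per unit volume.

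Choose orthonormal generators. Define $Y_j^\phi$ like $Y_j$, using the resulting basis of $V_j$. Then

$$\tau(X_0+Y_0,X_1)=\tau(X_0,Y_0^\phi)+\tau(Y_0^\phi+Y_0,Y_1^\phi)+\tau(Y_1^\phi,X_1).$$

The first and last terms cancel, by dilation invariance.

The middle term compares two flat connections. Each has a constant diagonal connection form in its own frame, recording the positions of the centres within a period. These forms may be replaced by zero, because all connections along the intervening segment are flat and $m\ge1$. The two frames differ by $U$. So we may take $\nabla_t=\mathrm d+tU^{-1}\mathrm dU$, with curvature $(t^2-t)(U^{-1}\mathrm dU)^2$. Now (13) is a nonzero constant times $\operatorname{ch}_*(U)$, and (12) gives $\nu=0$. ∎

## 6. Boundary scaling functions and wavelets

**Proposition 3.** *Suppose that $V_0$ has generators satisfying* (7). *Then $\Psi$ has an $s$-regular adaptation to every bounded Lipschitz domain, for every $s\in(0,r)$.*

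Step 1 below is a version of the polynomial extension used in [5], [6] and [7]. Step 5 uses a Householder completion, as in [10].

*Proof.* We may assume that $s>r-1$. Throughout, 'polynomial' means polynomial of degree less than $r$.

*Step 1: scaling functions.* Let $h=h_j=a2^{-j}$. Index the Riesz basis $\phi_l$ of $V_j$, and its dual basis $\tilde\phi_l$, by

$$l=(x_l,e)\in\mathcal L_j=h\mathbb Z^d\times\{1,\dots,N\}.$$

By Lemma 1, each polynomial has the expansion $p=\sum_l\theta_l(p)\phi_l$, where $\theta_l(p)=\langle p,\tilde\phi_l\rangle$. The polynomials form a finite-dimensional space, so for some $R_0\ge1$ the coefficients with $|x_l|\le R_0h$ determine $p$. Fix a linear left inverse at level 0, and dilate and translate it. For each $z\in h\mathbb Z^d$ this gives a map $\pi_z$ from sequences to polynomials. It uses only the entries with $|x_l-z|\le R_0h$, and it satisfies $\pi_z\theta(p)=p$.

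Let $D_0\ge R_0$, to be chosen in Step 2, and put

$$\Gamma_j=\{l\in\mathcal L_j:\rho(x_l)>D_0h\}.$$

For $l\notin\Gamma_j$, let $z(l)$ be a lattice point nearest to $x_l$ among those with $\rho(z)>(D_0+R_0)h$. Extend sequences $v$ from $\Gamma_j$ to $\mathcal L_j$ by

$$(Ev)_l=v_l\quad(l\in\Gamma_j),\qquad(Ev)_l=\theta_l(\pi_{z(l)}v)\quad(l\notin\Gamma_j).$$

Since $\Omega$ is Lipschitz, each ball of radius $t\le1$ centred in $\overline\Omega$ contains a point with $\rho\ge t/c$. Put $\delta_l=\operatorname{dist}(x_l,\Omega)/h$. For all sufficiently large $j$, the nonzero entries of $E$ therefore satisfy

$$|x_l-x_{l'}|/h\le\delta_l+cD_0,\qquad|E_{ll'}|\le c(\delta_l+D_0)^r, \tag{14}$$

with $c$ independent of $D_0$. If $l\notin\Gamma_j$, they also satisfy $\rho(x_{l'})/h\le\delta_l+cD_0$.

Let $\zeta_j$ be a smooth cutoff that equals 1 on $\Omega$, is supported within distance $h$ of $\Omega$, and has $|\partial^\beta\zeta_j|\le ch^{-|\beta|}$ for $|\beta|\le r$. Define

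$$\phi'_{l'}=\zeta_j\sum_lE_{ll'}\phi_l,\qquad l'\in\Gamma_j.$$

On the support of $\zeta_j$ we have $|x-x_l|/h\ge\delta_l-1$, so the decay of $\phi_l$ absorbs every power of $\delta_l$. Hence

$$|\partial^\beta\phi'_l(x)|\le c_Mh^{-d/2-|\beta|}(1+|x-x_l|/h)^{-M},\qquad|\beta|\le r. \tag{15}$$

For the same reason, the synthesis operator $\Phi'_j:\ell_2(\Gamma_j)\to L_2(\Omega)$ satisfies $\Phi_j'\equiv\Phi_j$. For polynomials we have $\sum_{l\in\Gamma_j}\theta_l(p)\phi'_l=\zeta_jp$.

*Step 2: stability.* For $l',l''\in\Gamma_j$, biorthogonality on $\mathbb R^d$ gives

$$\langle\phi'_{l'},\tilde\phi_{l''}\rangle_\Omega=\mathbf 1_{\{l'=l''\}}-\sum_lE_{ll'}\langle\phi_l,\tilde\phi_{l''}\rangle_{\mathbb R^d\setminus\Omega}.$$

Put $t=|x_l-x_{l''}|/h$. The last inner product is bounded by $c_MD_0^{-M}(1+t)^{-M}$, with $c_M$ independent of $D_0$. Also $\delta_l\le t$. So by (14), every nonzero term has $1+|x_{l'}-x_{l''}|/h\le cD_0(1+t)$. Taking $M=r+2d+2$, we bound the sum by

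$$cD_0^{-1}(1+|x_{l'}-x_{l''}|/h)^{-d-1}.$$

Fix $D_0$ so large that this matrix has norm at most $\frac12$. Then $\Phi'_j$ is bounded below, uniformly in $j$.

Let $V'_j$ be the range of $\Phi_j'$, and let $P'_j=\Phi'_j(\Phi_j'^*\Phi'_j)^{-1}\Phi_j'^*$ be the orthogonal projection onto it. By Lemma 2, $P'_j\equiv P_j$. The functions $\phi'_l$ are defined on $\mathbb R^d$, so the kernel $P'_j(x,y)$ extends to $x\in\mathbb R^d$, $y\in\Omega$. The extended kernel satisfies (3) and maps each polynomial $p$ to $\zeta_jp$.

*Step 3: nesting.* The spaces $V'_j$ need not be nested. We correct this along the multiples $j$ of a large integer $K$. Put $b=2^K$.

The operator

$$S_ig(x)=\int_\Omega P'_i(x,y)g(y)\,\mathrm dy-\zeta_i(x)g(x),\qquad x\in\mathbb R^d,$$

annihilates polynomials. Suppose that all derivatives of $g$ of order $r$ are bounded by $w(x)=(1+|x-x_l|/h_j)^{-M}$. Subtract from $g$ its Taylor polynomial at $x$. For $i=j+kK$ and $|\beta|\le r$ this gives

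$$|\partial^\beta S_ig(x)|\le C_{k,M}h_i^{r-|\beta|}w(x),\qquad C_{k,M}=c+\int|u|^r(1+2^{-k}|u|)^M\Theta(u)\,\mathrm du. \tag{16}$$

Here $\Theta$ is one rapidly decaying function, obtained from (3). Neither $\Theta$ nor $c$ depends on $K$ or $M$. By dominated convergence, $C_{k,M}$ tends as $k\to\infty$ to a limit $C_0$ that is independent of $K$ and $M$.

Start from $g_0=\phi'_l$ at level $j$, and put $g_k=g_{k-1}+S_{j+kK}g_{k-1}$. On $\Omega$ we have $g_k=P'_{j+kK}g_{k-1}$. Induction in (16) gives

$$|\partial^\beta(g_k-g_{k-1})|\le c_M(C_0+2)^kb^{-k(r-|\beta|)}h_j^{-d/2-|\beta|}w,\qquad|\beta|\le r, \tag{17}$$

with $c_M$ independent of $K$.

Take $b^{r-s}\ge2(C_0+2)$. By interpolation in (17), the rescaled functions $g_k$ converge in $C^s$ with every polynomial weight. Their limit $\phi''_l$ satisfies

$$|\phi''_l-\phi'_l|\le c_Mb^{-r}h_j^{-d/2}w. \tag{18}$$

For large $K$, the $\phi''_l$ therefore form a Riesz basis of their span $V_j^\Omega\subset L_2(\Omega)$, with bounds independent of $j$ and $K$.

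By construction $V_j^\Omega=L_jV'_j$, where $L_j=\lim_kP'_{j+kK}\cdots P'_{j+K}$. Since $L_j=L_{j+K}P'_{j+K}$ on $V'_j$, we have $V_j^\Omega\subset V_{j+K}^\Omega$. Each $V_j^\Omega$ contains the polynomials.

*Step 4: agreement in the interior.* Let $l\in\Gamma_j$ and $t=\rho(x_l)/h_j$. Since the $P'_i$ are contractions,

$$\|\phi''_l-\phi_l\|_{L_2(\Omega)}\le\|\phi'_l-\phi_l\|_{L_2(\Omega)}+\sum_{k\ge1}\|P'_{j+kK}\phi_l-\phi_l\|_{L_2(\Omega)}.$$

By (16), the $k$th summand is at most $cb^{-rk}$. It is also at most $c_Mt^{-M}$. Indeed, $P_i\phi_l=\phi_l$ and $P'_i\equiv P_i$ for $i\ge j$, while the part of $\phi_l$ outside $\{\rho\ge th_j/2\}$ has norm at most $c_Mt^{-M}$. Summing the geometric means of the two bounds shows that the synthesis operator $\Phi''_j$ is congruent to $\Phi_j$.

Now orthonormalize:

$$\Phi_j^\Omega=\Phi''_j(\Phi_j''^*\Phi''_j)^{-1/2},\qquad\Phi_j^\circ=\Phi_j(\Phi_j^*\Phi_j)^{-1/2}.$$

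By Lemma 2, $\Phi_j^\Omega\equiv\Phi_j^\circ$, and the columns of $\Phi_j^\Omega$ inherit the weighted $C^s$ bounds. By (18) they satisfy (15) for $\beta=0$, with constants independent of $K$.

The projection onto $V_j^\Omega$ thus has a rapidly decaying kernel and reproduces constants. It converges to the identity on smooth functions, so the union of the $V_j^\Omega$ is dense. The new generators $\Phi^\circ$ still satisfy (7), because positive symbols are homotopic to the identity.

*Step 5: a basis of the complement.* Put $J=j+K$. Let $\iota:\ell_2(\Gamma_j)\to\ell_2(\Gamma_J)$ be the inclusion, and let $A^\Omega=(\Phi_J^\Omega)^*\Phi_j^\Omega$. Both are isometries. The entries of $A^\Omega$ satisfy

$$|A^\Omega_{ll'}|\le cb^{-d/2}(1+|x_l-x_{l'}|/h_j)^{-d-1},$$

with $c$ independent of $K$. Keeping only the rows in $\Gamma_j$ gives $\|\iota^*A^\Omega\|\le cb^{-d/2}$. The same holds on $\mathbb R^d$ for $A=(\Phi_J^\circ)^*\Phi_j^\circ$ and the inclusion of $\ell_2(\mathcal L_j)$ in $\ell_2(\mathcal L_J)$. Fix $K$ so large that these norms are at most $\frac12$ and $b^d>d+2$. Constants may now depend on $K$.

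For any isometries $\iota$ and $A$ with $I-A^*\iota$ invertible, define

$$R(\iota,A)=I-(\iota-A)(I-A^*\iota)^{-1}(\iota-A)^*. \tag{19}$$

Then $R(\iota,A)\iota=A$. The identity $(\iota-A)^*(\iota-A)=(I-A^*\iota)+(I-A^*\iota)^*$ shows that $R(\iota,A)$ is unitary.

By Lemma 2, $R^\Omega=R(\iota,A^\Omega)$ and $R=R(\iota,A)$ are local and congruent. The operator $\Phi_J^\Omega R^\Omega$ maps $\ell_2(\Gamma_J\setminus\Gamma_j)$ isometrically onto $V_J^\Omega\ominus V_j^\Omega$.

The operator $R$ has period $h_j$. Adjoin a second copy of $\ell_2(\mathcal L_j)$ to its space, and replace $A$ in (19) by the isometry $(A\cos t,\ I\sin t)$, $0\le t\le\pi/2$. This joins $R\oplus I$ to a constant permutation matrix. In particular, all $\operatorname{ch}_\sigma(R)$ vanish.

*Step 6: matching the given wavelets.* Consider the unitary operator

$$\mathcal U=(\Phi_J^\circ)^*[\Phi_j^\circ,\Psi_j,\dots,\Psi_{J-1}],$$

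of period $h_j$. It is a product of dilates of the filter matrix, padded by identities. By (6) and (7), $\operatorname{ch}_\sigma(\mathcal U)=0$ for $|\sigma|\ge3$.

Its symbol is square, so there is a periodic bijection between the wavelets of levels $j,\dots,J-1$ and the sites of $\mathcal L_J\setminus\mathcal L_j$. Translating one orbit in this bijection multiplies one column of the symbol by $\mathrm e^{\mathrm ik\cdot\xi}$, with $k\in\mathbb Z^d$ at our disposal. Choose the bijection so that $\operatorname{ch}_\sigma(\mathcal U)=0$ for $|\sigma|=1$ as well.

Now $\mathcal U$ acts on $\ell_2(\mathcal L_J)$, and $\mathcal U\iota=A=R\iota$. Hence

$$R^*\mathcal U=I\oplus U',$$

where $U'$ is a unitary operator on $\ell_2(\mathcal L_J\setminus\mathcal L_j)$ whose invariants all vanish. By (T2), its symbol is smoothly homotopic to the identity. Subdividing the homotopy and taking logarithms gives

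$$U'=\mathrm e^{\mathrm iH_1}\cdots\mathrm e^{\mathrm iH_n}, \tag{20}$$

with $H_i$ periodic, local and self-adjoint. We make these choices once, and transfer them to the other values of $j$ by dilation.

Let $H_i^\Omega$ be the compression of $H_i$, extended by zero, to $\ell_2(\Gamma_J\setminus\Gamma_j)$. On that space define

$$\Psi^\Omega_{j,J}=\Phi_J^\Omega R^\Omega\,\mathrm e^{\mathrm iH_1^\Omega}\cdots\mathrm e^{\mathrm iH_n^\Omega}. \tag{21}$$

Each exponential is unitary, so the columns of (21) form an orthonormal basis of $V_J^\Omega\ominus V_j^\Omega$. They are orthogonal to the polynomials. They are combinations of the columns of $\Phi_J^\Omega$ with rapidly decaying coefficients, so they have the required weighted $C^s$ bounds. By Lemma 2,

$$\Psi_{j,J}^\Omega\equiv\Phi_J^\circ RU'=[\Psi_j,\dots,\Psi_{J-1}]. \tag{22}$$

*Step 7: labels.* Let $j_0$ be a sufficiently large positive multiple of $K$. The columns of $\Phi^\Omega_{j_0}$, together with those of (21) for $j=j_0,j_0+K,\dots$, form an orthonormal basis of $L_2(\Omega)$.

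The bijection in Step 6 moves centres by $O(h_j)$. So for large $D$, each interior index of level $j,\dots,J-1$ corresponds to a site of $\Gamma_J\setminus\Gamma_j$, and no index of level below $j_0$ is interior. Give these sites their wavelet labels.

The remaining sites lie within $O(h_j)$ of $\partial\Omega$. Give each of them level $j$, and a nearest boundary point as its centre. Give the finitely many columns of $\Phi_{j_0}^\Omega$ level 0 and centres on $\partial\Omega$. Then (A1) and $s$-regularity hold, and (A2) follows from (22). ∎

*Proof of Theorem 1.* Propositions 1 and 3 show that (a) implies (c). Clearly (c) implies (b), and Proposition 2 shows that (b) implies (a). ∎

## 7. Compactly supported wavelets

Let $\mathcal R=\mathbb F[z_1^{\pm1},\dots,z_d^{\pm1}]$, where $\mathbb F$ is $\mathbb C$ or $\mathbb R$. We need two algebraic theorems.

(K1) Finitely generated projective $\mathcal R$-modules are free [18].

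(K2) If a matrix $U$ is invertible over $\mathcal R$, then $U\oplus I$, for a suitable identity matrix, is a product of elementary matrices and one matrix $\operatorname{diag}(cz^k,1,\dots,1)$ with $c\in\mathbb F\setminus\{0\}$ [2].

Read [17] used algebraic $K$-theory in a similar way for compactly supported Wannier functions.

*Proof of Theorem 3. Step 1.* By the proof of Lemma 1, $P_0(x,y)$ vanishes for large $|x-y|$. So its symbol at period 1 is a trigonometric polynomial. The coefficients are linear combinations of finitely many of its values, and hence have finite rank. The symbol is therefore an idempotent matrix over $\mathcal R$.

By (K1) it equals $GG'$, where $G$ and $G'$ are matrices over $\mathcal R$ with $G'G=I$. The columns of $G$ give compactly supported generators. Since $P_0$ is self-adjoint, the columns of $G'^*$ give their duals, which also have compact support.

The filter matrix and its inverse now have entries in $\mathcal R$. Elementary matrices are homotopic to the identity, so (K2) gives (7). Thus $\nu=0$ for both parities of $d$. Apply Proposition 3 with these generators.

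*Step 2.* Let $\lambda$ be an interior index with level in $\{j,\dots,J-1\}$. We claim that, if $D$ is large enough,

$$\psi_\lambda\in V_J^\Omega\ominus V_j^\Omega. \tag{23}$$

The support of $\psi_\lambda$ lies in $\Omega$, and $V'_j$ consists of restrictions of elements of $V_j$. So $\psi_\lambda\perp V'_j$.

At any level $i$, the $\phi_l$ whose supports meet $\Omega$ have bounded $\delta_l$. By Step 1 of Proposition 3, $\phi'_l=\phi_l$ on $\Omega$ whenever $\rho(x_l)>ch_i$. For $i\ge J$ the expansion of $\psi_\lambda$ in $V_i$ involves only such $\phi_l$, because the duals have compact support. So $\psi_\lambda\in V'_i$ for every $i\ge J$.

It follows that $L_J\psi_\lambda=\psi_\lambda$, and that $\langle L_jf,\psi_\lambda\rangle=\langle f,\psi_\lambda\rangle=0$ for $f\in V'_j$. This proves (23).

*Step 3.* Let $\iota'$ be the inclusion of the interior sites in $\ell_2(\Gamma_J\setminus\Gamma_j)$. Let $A'$ send each of them to the coordinate vector of the corresponding $\psi_\lambda$ in the basis (21). By (23), $A'$ is an isometry.

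By (22), $A'-\iota'$ is the restriction to the interior sites of a peripheral family that does not depend on $D$. Its norm is thus at most $\frac12$ for large $D$. Replace (21) by

$$-\Psi^\Omega_{j,J}\,R(-\iota',A').$$

This is a local unitary change of basis, after which every interior member equals $\psi_\lambda$.

*Step 4.* Suppose that $\Psi$ is real, and take $\mathbb F=\mathbb R$. Every step then gives real operators, except possibly (20). Real operators are those whose symbols satisfy $U(-\xi)=\overline{U(\xi)}$. The homotopy of $R\oplus I$ in Step 5 of Proposition 3 is real.

Apart from positive factors, $\mathcal U$ is an invertible matrix over $\mathcal R$. By (K2) and polar decomposition, $\mathcal U\oplus I$ is joined by real unitary symbols to $\operatorname{diag}(\pm z^k,1,\dots,1)$. Here $k=0$, by the choice of bijection. Hence, after padding by an identity, $U'$ is joined by real unitary symbols to a constant matrix $\operatorname{diag}(\pm1,1,\dots,1)$.

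The padding can be removed. The pairs $(U(n+1),U(n))$ and $(O(n+1),O(n))$ are $(d+1)$-connected for $n>d+1$. So the homotopy can be compressed, cell by cell and with its ends fixed, over a decomposition of $\mathbb T^d\times[0,1]$ equivariant under $\xi\mapsto-\xi$. One uses the orthogonal groups on fixed cells and the unitary groups on pairs of exchanged cells.

After smoothing, we obtain (20) with each $\mathrm iH_i$ real, up to a diagonal factor of signs. That factor restricts to $\Gamma_J\setminus\Gamma_j$ and may be included in (21). ∎

## 8. Smoothness and the sequence model

Finally we check that the regular adaptations describe smoothness without imposing boundary conditions. Let $B^\alpha_{p,q}(\Omega)$ be the space of restrictions to $\Omega$ of functions in $B^\alpha_{p,q}(\mathbb R^d)$. For $f\in L_2(\Omega)$, put $\theta_j=(\langle f,\psi^\Omega_\lambda\rangle)_{\lambda\in\Lambda_j}$.

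**Proposition 4.** *For an $s$-regular adaptation, $0<p,q\le\infty$ and $d(1/p-1)_+<\alpha<s$,*

$$\|f\|_{B^\alpha_{p,q}(\Omega)}\asymp\big\|\big(2^{j(\alpha+d/2-d/p)}\|\theta_j\|_p\big)_{j\ge0}\big\|_{\ell_q}.$$

*Proof.* The same equivalence holds on $\mathbb R^d$ for the inhomogeneous Meyer basis $\{g_\mu\}$ [19]. It is enough to bound two matrices in the stated sequence norm. The first, $\langle g_\mu,\psi^\Omega_\lambda\rangle_\Omega$, represents restriction. The second, $\langle\psi^\Omega_\lambda,g_\mu\rangle_{\mathbb R^d}$, is formed with the $C^s$ extensions and represents extension.

Between levels $j$ and $j'$, with $n=|j-j'|$, both have entries bounded by

$$c_M2^{-nd/2}(1+2^{\min(j,j')}|x_\lambda-x_\mu|)^{-M}.$$

When the output level is the finer one, vanishing moments and Taylor's formula give a further factor $2^{-sn}$. Apply Schur's test, or the $p$-triangle inequality if $p<1$. With the level weights included, the block has $\ell_p$ norm at most $c2^{-n(s-\alpha)}$ when the output is finer, and at most $c2^{-n(\alpha-d(1/p-1)_+)}$ otherwise. Both bounds decay geometrically in $n$, which proves the result. ∎

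Take, then, any real compactly supported wavelet basis of order $r$, any $s\in(0,r)$ and any bounded Lipschitz domain. Theorem 3 turns the white noise model on that domain into exactly the sequence model (1), with the interior coefficients taken against the original wavelets. By Proposition 4, each Besov ball in the stated range lies between two Besov bodies of comparable radii.

## References

[1] Auscher, P. (1995). Solution of two problems on wavelets. *J. Geom. Anal.* **5,** 181–236.

[2] Bass, H., Heller, A. and Swan, R. G. (1964). The Whitehead group of a polynomial extension. *Publ. Math. IHÉS* **22,** 61–79.

[3] Bianco, R. and Resta, R. (2011). Mapping topological order in coordinate space. *Phys. Rev. B* **84,** 241106.

[4] Bols, A. (2026). Localization dichotomy for Hall insulators on the lattice. Preprint, arXiv:2610.08278.

[5] Cohen, A., Dahmen, W. and DeVore, R. (2000). Multiscale decompositions on bounded domains. *Trans. Amer. Math. Soc.* **352,** 3651–3685.

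[6] Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1,** 54–81.

[7] Höllig, K., Reif, U. and Wipper, J. (2001). Weighted extended B-spline approximation of Dirichlet problems. *SIAM J. Numer. Anal.* **39,** 442–462.

[8] Husemoller, D. (1994). *Fibre Bundles*, 3rd edn. Springer, New York.

[9] Jaffard, S. and Meyer, Y. (1989). Bases d'ondelettes dans des ouverts de $\mathbb R^n$. *J. Math. Pures Appl.* **68,** 95–108.

[10] Jia, R.-Q. and Shen, Z. (1994). Multiresolution and wavelets. *Proc. Edinburgh Math. Soc.* **37,** 271–300.

[11] Johnstone, I. M. and Silverman, B. W. (2004). Boundary coiflets for wavelet shrinkage in function estimation. *J. Appl. Prob.* **41A,** 81–98.

[12] Lemarié-Rieusset, P. G. (1994). Projecteurs invariants, matrices de dilatation, ondelettes et analyses multi-résolutions. *Rev. Mat. Iberoamericana* **10,** 283–347.

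[13] Meyer, Y. (1991). Ondelettes sur l'intervalle. *Rev. Mat. Iberoamericana* **7,** 115–133.

[14] Olsen, T., Taherinejad, M., Vanderbilt, D. and Souza, I. (2017). Surface theorem for the Chern–Simons axion coupling. *Phys. Rev. B* **95,** 075137.

[15] Packer, J. A. and Rieffel, M. A. (2004). Projective multi-resolution analyses for $L^2(\mathbb R^2)$. *J. Fourier Anal. Appl.* **10,** 439–464.

[16] Prodan, E. and Schulz-Baldes, H. (2016). *Bulk and Boundary Invariants for Complex Topological Insulators*. Springer, Cham.

[17] Read, N. (2017). Compactly supported Wannier functions and algebraic $K$-theory. *Phys. Rev. B* **95,** 115309.

[18] Swan, R. G. (1978). Projective modules over Laurent polynomial rings. *Trans. Amer. Math. Soc.* **237,** 111–120.

[19] Triebel, H. (2006). *Theory of Function Spaces III*. Birkhäuser, Basel.

[20] Triebel, H. (2008). *Function Spaces and Wavelets on Domains*. European Mathematical Society, Zürich.
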